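# Differentially Private Domain Adaptation from Private Sources of Unknown Relevance

Claude

*Autonomous unpublished manuscript*

## Abstract

The labeled data that could help with a target task is often spread over many private sources, of which only a small and unknown fraction resembles the target. We show that, under differential privacy, not knowing these sources costs only logarithmic factors.

Our first algorithm turns any private learner for a single distribution into a private adaptation algorithm for $K$ sources. It publishes one library of predictors. The library contains a nearly optimal predictor for every target whose nearby sources together hold $O(\log^2K)$ times the data needed by that learner and by uniform convergence. Our second algorithm protects entire sources. It rests on a new privacy lemma: sources can be grouped in secret according to any property closed under taking subsets, at a privacy cost independent of the number of groups. Neither algorithm assumes that relevant and irrelevant sources are separated.

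For a public target, we extend the results to every VC class and determine the minimax rate for finite classes up to one logarithmic factor. We also show that, without a trusted curator, the dependence on $K$ becomes polynomial.

## 1 Introduction

A learner who is short of labeled data for a target domain can often turn to data collected elsewhere. That data is typically sensitive and has many owners. A clinic, for instance, may wish to benefit from the records of thousands of other clinics. A few of them treat similar patients, but nobody knows which, and none has enough records to train a model alone.

Bassily, Cortes, Mao and Mohri (2024) study private supervised adaptation with one public source and one private target. They privately estimate the discrepancy between the two domains and then optimize a reweighting objective. They also raise the reverse scenario, where the source is private. With many sources, estimating discrepancies cannot tell the learner which ones to use, since in general it takes about as much data as learning on the target alone (Mansour et al., 2021).

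Privacy adds a difficulty of its own. An oracle that knows the relevant sources pools them and runs a private learner once. Without that knowledge, each record seems to be needed in many trial models, and every trial consumes privacy. If $g$ of the $K$ sources are relevant, even $K/g$ trials multiply the privacy cost by $\sqrt{K/g}$ under advanced composition. Can a private algorithm nonetheless match the oracle?

**Contributions.** We show that it can, up to logarithmic factors.

In Section 4, we protect individual examples. Suppose that $N$ examples suffice for uniform convergence and for some private learner to reach excess loss $\alpha$. We publish $O(K)$ predictors under the same privacy parameters, without seeing any target. For every target whose sources within discrepancy $\alpha$ hold $O(N\log^2K)$ examples in total, one of these predictors has excess loss $O(\alpha)$. Each source needs only $\widetilde O(1/\alpha^2+1/(\alpha\varepsilon))$ examples, whatever the hypothesis set.

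In Section 5, we protect each source as a whole, so that even the grouping of the sources must stay secret. We start from a learner that succeeds on $b$ sources satisfying a condition closed under taking subsets, and show that $\widetilde O(b/\varepsilon)$ relevant sources suffice. This covers all finite classes. It also covers every oracle for bounded linear regression, the first setting of Bassily et al. (2024).

In Section 6, we treat a public target. For finite classes under pure privacy, we show that the privacy term of the minimax rate is that of the oracle, up to a constant. We also show that $\Omega(\sqrt K)$ relevant sources are needed if each source privatizes its own message.

**Related work.** Private adaptation from a public source was also studied by Bassily, Mohri and Suresh (2023). For several private sources, existing guarantees concern specific models. Li et al. (2024) treat mean estimation and linear regression, and detect useful sources by comparing local estimates. Kovačević et al. (2026) select among a fixed number of privatized datasets for ridge regression, using population quantities. We know of no earlier reduction that applies to general private learners.

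Without privacy, Crammer et al. (2008) assume that the distances between domains are known, and Konstantinov and Lampert (2019) estimate them. Mansour et al. (2021) compete with the best mixture of sources, a stronger benchmark than ours, at a cost of $\widetilde O(\sqrt{K/n})$ for $n$ target examples. Blanchard et al. (2024) and Chakraborty and Maity (2026) study unknown similarity in estimation problems. Validating a short list on trusted data is the approach of Charikar et al. (2017), developed for batches by Das et al. (2023). Guarantees for every subset of tasks are familiar from specialists and multi-group learning (Koolen et al., 2012; Tosh and Hsu, 2022). Our contribution is the privacy of the sources.

We borrow several privacy tools. Charging a participant only until it is selected goes back to Gupta et al. (2010); see also Kaplan et al. (2021). Individual noisy thresholds appear in Dhulipala et al. (2023), and Ghazi et al. (2024) use subsampling to make one-sided privacy two-sided. The closest precedent for Section 5 is FriendlyCore (Tsfadia et al., 2022), which secretly enforces a pairwise condition satisfied by most of the data. We allow arbitrary subset-closed conditions and many groups, each of which may be a vanishing fraction of the data.

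Section 2 gives the notation and Section 3 the scheme shared by our two main algorithms. Sections 4 to 6 state the results. All proofs are in the appendices.

## 2 Preliminaries

Let $\mathcal H$ be a hypothesis set and $\ell(h,z)\in[0,1]$ the loss of $h$ on a labeled example $z$. We write $L_P(h)$ for the expected loss under $P$, and $L_P^*=\inf_hL_P(h)$. Suprema are assumed to be measurable. With independent uniform signs $\sigma_t$, the Rademacher complexity is
$$
\mathfrak R_N=\sup_{z_1,\dots,z_N}\mathbb E\sup_{h\in\mathcal H}\Big|\frac1N\sum_{t=1}^N\sigma_t\ell(h,z_t)\Big|.
$$
Averaging over subsamples shows that it is non-increasing in $N$.

**Domain adaptation.** There are $K\ge2$ sources with arbitrary distributions $P_1,\dots,P_K$ and independent samples $S_i\sim P_i^m$. We write $L_i=L_{P_i}$, and $\widehat L_i$ for the empirical loss. For $A\subseteq[K]$, $L_A$ and $\widehat L_A$ are the averages over $i\in A$. The target $Q$ provides $n$ independent labeled examples.

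**Learning scenario.** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
$$
\Pr[\mathcal M(S)\in O]\le e^\varepsilon\Pr[\mathcal M(S')\in O]+\delta
$$
for all events $O$ and all neighboring inputs $S,S'$. At the *example level*, neighbors differ in one source example. At the *source level*, they differ in one entire sample $S_i$. Privacy is *pure* if $\delta=0$.

**Discrepancy.** As in Bassily et al. (2024), we use the labeled discrepancy
$$
\mathrm{dis}(P,Q)=\sup_{h\in\mathcal H}|L_P(h)-L_Q(h)|.
$$
The sources *relevant* to $Q$ form the unknown set $G_\alpha(Q)=\{i:\mathrm{dis}(P_i,Q)\le\alpha\}$.

Throughout, $\varepsilon\in(0,1]$ and $\alpha,\beta\in(0,1/2]$. The letters $C,c$ denote positive absolute constants. We set $J=\lfloor\log_2K\rfloor+1$, and call the elements of $\Theta=\{\alpha,2\alpha,\dots,\lceil1/\alpha\rceil\alpha\}$ *levels*.

## 3 Packing problem for supervised adaptation

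Our goal is a private *library* of $O(K)$ predictors, one of which is good for the target. Empirical risk minimization over the library then finds such a predictor, up to an additional loss $\alpha$, from $O(\log(K/\beta)/\alpha^2)$ target examples. If the target is also private, the exponential mechanism (McSherry and Talwar, 2007) does so with $O(\log(K/\beta)/(\alpha\varepsilon))$ more.

A natural plan is to pack the sources into disjoint blocks that look homogeneous and to train once on each block. This plan can fail. A relevant source is too small to be tested against the whole hypothesis set, so it may go unnoticed inside a block of irrelevant sources. Every relevant source may be used up in this way, each in a different block.

We therefore repeat the packing, keeping only the sources that were placed in a block and were not fitted by its predictor.

> **Algorithm 1** ($\mathsf{PackAdap}$). Input: the samples and a set $U_1\subseteq[K]$.
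>
> 1. Start the library with a fixed hypothesis $h_0$.
> 2. For each pass $j=1,\dots,J$:
>    - **Pack.** Going through the levels in increasing order, form disjoint blocks $A\subseteq U_j$, each labeled with its level.
>    - **Train.** Train a predictor $h_A$ on each block and add it to the library.
>    - **Check.** For each $i\in A$, decide whether $h_A$ *fits* source $i$ at the level of $A$.
>    - Let $U_{j+1}$ consist of the block members that are not fitted. Discard the sources left outside all blocks.
> 3. Return the library.

The next two sections specify the three steps. Both use the following fact.

**Lemma 1.** *Suppose that every block is nonempty and that its predictor fits at least half of its members. Then at most $2K$ blocks are formed.*

*Suppose further that, for some $G\subseteq U_1$, level $\theta$ and integer $r$, fewer than $r$ members of $G\cap U_j$ lie outside the blocks of level at most $\theta$ in each pass $j$. If $|G|>J(r-1)$, then some member of $G$ is fitted in a block of level at most $\theta$.*

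## 4 Private adaptation algorithm for arbitrary learners

Let $\mathcal A$ be an $(\varepsilon,\delta)$-differentially private learner taking $N$ examples, where $\delta=0$ is allowed. We assume that $\mathfrak R_N\le\alpha$. We also assume that, on an i.i.d. sample from any distribution, $\mathcal A$ returns $h\in\mathcal H$ with excess loss at most $\alpha$, with probability at least $1-\beta/K$.

Split each source sample into $3J$ folds of size $m'=\lfloor m/(3J)\rfloor$, one for each step of each pass. In this section, empirical losses refer to the current fold. Set $U_1=[K]$ and $b=\lceil2N/m'\rceil$.

**Packing.** For a set $A$ of $b$ sources, define
$$
v_\theta(A)=\max\Big\{\inf_hL_A(h)-\theta,\ \ \sup_h\frac1b\sum_{i\in A}|L_i(h)-L_A(h)|\Big\},
$$
and let $\widehat v_\theta(A)$ be its empirical version. The supremum is outside the average, so the block can estimate this quantity even when no single source can estimate a discrepancy.

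In each pass, draw one variable $\xi_i\sim\mathrm{Lap}(4/(\varepsilon m'))$ per source. Scan all pairs $(\theta,A)$ with $A\subseteq U_j$ and $|A|=b$, in a fixed order of non-decreasing $\theta$. Skip a pair if $A$ meets a block already formed in this pass. Otherwise, draw a fresh $\zeta\sim\mathrm{Lap}(8/(\varepsilon bm'))$ and accept $A$ as a block of level $\theta$ if
$$
\widehat v_\theta(A)+\frac1b\sum_{i\in A}\xi_i+\zeta\le9\alpha.\tag{1}
$$

**Training.** Draw $N$ independent uniform indices from $A$. For each, take the next unused example from that source's training fold, and run $\mathcal A$ on these examples. If a fold runs out, return $h_0$.

**Checking.** The predictor $h_A$ fits $i$ if $\widehat L_i(h_A)+\mathrm{Lap}(1/(\varepsilon m'))\le\theta+34\alpha$.

The size we require of each source is
$$
m\ge CJ\Big(\frac1{\alpha^2}+\frac1{\alpha\varepsilon}\Big)\log\frac K{\alpha\beta}.\tag{2}
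$$

**Lemma 2.** *The packing step has the following properties.*

*(i) In each pass, it is $\varepsilon$-differentially private at the example level.*

*(ii) Under (2), with probability at least $1-2\beta$, every tested pair with $v_\theta(A)\le2\alpha$ is accepted, and every accepted pair has $v_\theta(A)\le16\alpha$.*

**Theorem 3.** *With these steps, Algorithm 1 is $(\varepsilon,\delta)$-differentially private at the example level. Under (2), with probability at least $1-6\beta$, its library has at most $2K+1$ elements and the following holds simultaneously for all targets $Q$. If*
$$
m\,|G_\alpha(Q)|\ge12J^2N,
$$
*then the library contains a predictor $h$ with $L_Q(h)\le L_Q^*+37\alpha$.*

The proofs are in Appendix A. The overhead over the learner is $O(\log^2K)$, however small the fraction of relevant sources.

For regression with bounded linear predictors in dimension $d$, we have $\mathfrak R_N=O(1/\sqrt N)$. Private stochastic convex optimization (Bassily et al., 2019) then gives $N=\widetilde O(1/\alpha^2+\sqrt d/(\alpha\varepsilon))$. For binary classification, the condition on $\mathfrak R_N$ is automatic up to a constant, since agnostic learning requires $\Omega(\mathrm{VC}(\mathcal H)/\alpha^2)$ examples.

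Since the guarantee holds for all targets at once, each source may also act as a target and choose its own model from the library.

## 5 Private adaptation – source-level privacy

We now protect each sample $S_i$ in full. The packing of Section 4 does not extend to this setting. One source can change a block's score by order $1/b$, while the number of possible blocks is of order $(K/b)^b$. Selecting a block from noisy scores therefore has an error of order $\log(K/b)/\varepsilon$, which is vacuous.

Instead, we enforce a condition exactly and keep the blocks secret.

**Definition 4.** A *certified learner with block size $b\ge1$* consists of two objects for each level $\theta$. The first is a family $\mathcal V_\theta$ of collections $(S_i)_{i\in A}$ that contains the empty collection and is closed under taking subcollections. The second is an algorithm $\mathcal A_\theta$, defined on all collections, with the following properties.

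(i) If $D'$ is obtained from $D$ by adding one source sample, then, for all events $O$,
$$
\Pr[\mathcal A_\theta(D')\in O]\le e\Pr[\mathcal A_\theta(D)\in O]+\delta/(2J).
$$

(ii) On any collection in $\mathcal V_\theta$ with at least $b$ samples, with probability at least $1-\beta/K$, its output satisfies $\widehat L_i(h)\le\theta$ for at least half of them.

No sample splitting is needed. Set
$$
T=K+|\Theta|,\qquad W=\frac{K^bJT}{\beta},\qquad \eta=\frac1{4eJ\log(2e/\delta)}.
$$
Include each source in $U_1$ independently with probability $\varepsilon/4$.

**Packing.** Each pass starts at the lowest level and proceeds in rounds. A source in $U_j$ is *available* until it is placed in a block in this pass. In a round at level $\theta$, draw one outcome with probability proportional to the following weights:

- the symbol $\mathsf{next}$ has weight $W$;
- a set $A$ of available sources has weight $\eta^{|A|}$ if $(S_i)_{i\in A}\in\mathcal V_\theta$, and weight zero otherwise.

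On $\mathsf{next}$, move to the following level. Otherwise, make $A$ a block of level $\theta$. Stop when the levels are exhausted or after $T$ rounds.

**Training and checking.** Run $\mathcal A_\theta$ on each block of level $\theta$, even an empty one. Its output $h$ fits $i$ if $\widehat L_i(h)\le\theta$. Only the library is released.

The following lemma is the main technical step. The algorithm may train on order $K/b$ blocks, and one source may influence the choice of all of them. The bound does not accumulate over these choices.

**Lemma 5.** *Fix the samples, a set $U_1$, and a source $i\notin U_1$. Let $\mu_0$ and $\mu_1$ be the laws of the library when the algorithm starts from $U_1$ and from $U_1\cup\{i\}$, respectively. Then $\mu_1(O)\le e\,\mu_0(O)+\delta$ for every event $O$.*

**Theorem 6.** *With these steps, Algorithm 1 is $(\varepsilon,\delta)$-differentially private at the source level. Let $0<\delta\le\beta/K$, fix a level $\theta$ and a set $G\subseteq[K]$, and suppose that*
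$$
m\ge\frac C{\alpha^2}\log\frac K{\alpha\beta},
\qquad
|G|\ge\frac{CbJ^2}{\varepsilon}\log\frac1\delta\,\log\frac K{\alpha\beta}.\tag{3}
$$
*Then the following holds with probability at least $1-7\beta$. If $(S_i)_{i\in G}\in\mathcal V_\theta$, the library has at most $2K+1$ elements, and one of them satisfies $L_i(h)\le\theta+\alpha$ for some $i\in G$.*

Certified learners exist in two broad cases.

**Corollary 7.** *Fix a target $Q$, let $0<\delta\le\beta/K$, and assume (3) with $G=G_\alpha(Q)$. In each case below, there is a source-level $(\varepsilon,\delta)$-differentially private library that contains a predictor with the stated excess target loss, with probability at least $1-8\beta$.*

*(i) $\mathcal H$ is finite and $b=\lceil2\log(K|\mathcal H|/\beta)\rceil$. The excess loss is at most $5\alpha$.*

*(ii) $\mathfrak R_m\le\alpha$, and there is a source-level $(1,\delta/(2J))$-private algorithm that attains excess loss $\alpha'$, with probability at least $1-\beta/K$, from any $b$ sources within discrepancy $8\alpha$ of any target. The excess loss is at most $\alpha'+15\alpha$.*

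In case (ii), the oracle is an arbitrary black box. For bounded linear regression, the condition $\mathfrak R_m\le\alpha$ already follows from (3), with a constant depending on the norm bounds.

## 6 Optimal rates with a public target

**VC classes.** A public target removes the need for $\mathcal H$ to be privately learnable. Let $\mathcal H$ have VC dimension $d$, with the zero-one loss. Draw $u=O((d\log(1/\alpha)+\log(1/\beta))/\alpha)$ unlabeled target points and keep one hypothesis for each labeling of them. At most $(eu/d)^d$ hypotheses are kept. With probability at least $1-\beta$, every $h\in\mathcal H$ disagrees with one of them on target mass at most $\alpha$ (Alon, Bassily and Moran, 2019).

Restricting the class does not increase discrepancies. Our results for finite classes therefore apply to every VC class, with $\log|\mathcal H|$ replaced by $d\log(eu/d)$ and an additional loss $\alpha$.

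**Finite classes.** At the example level, a different algorithm removes both the factor $J^2$ and the dependence of (2) on $\varepsilon$. Draw a tuple $\mathbf h\in\mathcal H^k$ with probability proportional to
$$
\exp\Big(-\lambda\sum_{i=1}^K\min_{t\le k}\widehat L_i(h_t)\Big),\tag{4}
$$
and return its entry with the smallest empirical target loss. The score is the clustering objective of Mansour et al. (2020). The usual analysis of the exponential mechanism would charge $k\log|\mathcal H|$. We show that the relevant sources pay for only one entry.

**Theorem 8.** *Fix $g\le K$, and set $D=\log(k|\mathcal H|)$ and $\lambda=\min\{\varepsilon m/2,\sqrt{2Dm/g}\}$. The algorithm is $\varepsilon$-differentially private at the example level. If some $g$ sources have average discrepancy at most $\Delta$ to $Q$, its output satisfies*
$$
\mathbb E L_Q(\widehat h)-L_Q^*\le
2\Delta+\sqrt{\frac{2D}{gm}}+\frac{2D}{\varepsilon gm}
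+\frac K{kg}+\sqrt{\frac{\log k}{2m}}+\sqrt{\frac{\log k}{2n}}.
$$

Let $d=\log|\mathcal H|$ and $m\ge n$, and take $k=\lceil nK/g\rceil$. The better of this algorithm and training on the target alone has expected excess loss of order at most
$$
\min\Big\{1,\ \sqrt{\frac dn},\ \
\Delta+\sqrt{\frac d{gm}}+\frac d{\varepsilon gm}+\sqrt{\frac{\log(nK/g)}n}\Big\}.\tag{5}
$$
Indeed, either $D\le2d$, or the last term exceeds $\sqrt{d/n}$. The next theorem shows that this rate is essentially optimal, and that a trusted curator is needed for the results of Section 5.

**Theorem 9.** *For every $M\ge16$, there is a class with $|\mathcal H|=M$ for which the following hold, with $d=\log M$ and any $K\ge16g$.*

*(i) Every example-level $\varepsilon$-private algorithm has, on some instance with $g$ sources within discrepancy $\Delta$, expected excess loss at least $c$ times (5) with $\log(nK/g)$ replaced by $\log(K/g)$.*

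*(ii) Suppose that each source sends one message, $\varepsilon$-private with respect to its entire sample, which may depend on earlier messages and on the target sample. If the expected excess loss is at most $1/8$ whenever at least $g\ge12$ sources equal the target, then $n+16\varepsilon^2g^2/K>d/4$.*

Thus, when $n\le d/8$, such protocols need $g=\Omega(\sqrt{Kd}/\varepsilon)$ relevant sources, whereas Corollary 7(i) needs $\widetilde O(d/\varepsilon)$.

## 7 Conclusion

We showed that a private algorithm can use an unknown minority of relevant sources almost as well as an oracle that knows them, at both the example level and the source level.

The guarantees are statistical, and the algorithms take exponential time in general. We have not shown that the logarithmic overheads, or the term $1/(\alpha\varepsilon)$ in (2), are necessary for general learners. At the source level, when $\mathfrak R_m>\alpha$, our reduction requires a certified learner and does not cover an arbitrary one.

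## Appendix A. Proofs of Sections 3 and 4

### A.1 Proof of Lemma 1

The blocks of a pass are disjoint, and at most half of each survives. Hence $|U_{j+1}|\le|U_j|/2$. It follows that $U_{J+1}$ is empty and that the number of blocks is at most $\sum_j|U_j|\le2K$.

Suppose that no member of $G$ is ever fitted in a block of level at most $\theta$. Then every member of $G$ placed in such a block survives, so
$$
|G\cap U_{j+1}|\ge|G\cap U_j|-(r-1).
$$
Since $U_{J+1}$ is empty, this gives $|G|\le J(r-1)$. ∎

### A.2 Proof of Lemma 2

(i) Let $S,S'$ differ in one example of the packing fold of source $i$. Scores of sets not containing $i$ are unchanged. For $A\ni i$, each $\widehat L_i(h)$ changes by at most $1/m'$ and each $\widehat L_A(h)$ by at most $1/(bm')$. Thus $\widehat v_\theta(A)$ changes by at most $2/(bm')$.

Fix an output of the step. It determines which pairs are tested and the result of each test. At most one accepted set contains $i$.

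Take any noise vector that produces this output on $S$. Increase $\xi_i$ by $2/m'$ and replace $S$ by $S'$. For each set containing $i$, the left side of (1) increases by an amount in $[0,4/(bm')]$. All rejections are therefore preserved. If an accepted set contains $i$, decrease its variable $\zeta$ by $4/(bm')$, which preserves its acceptance.

This translation depends only on $i$ and the output, and the translated noise produces the same output on $S'$. Each of the two shifts changes the noise density by a factor of at most $e^{\varepsilon/2}$. This proves (i).

(ii) Fix a pass, a set $A$ of $b$ sources, and signs $(s_i)_{i\in A}$. By symmetrization,
$$
\sup_h\frac1b\sum_{i\in A}s_i\big(\widehat L_i(h)-L_i(h)\big)
$$
has expectation at most $2\mathfrak R_{bm'}\le2\alpha$. By McDiarmid's inequality, it exceeds $3\alpha$ with probability at most $e^{-2bm'\alpha^2}$. There are at most $J(2K)^b$ choices of pass, set and signs. By (2), with probability at least $1-\beta$,
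$$
\sup_h\frac1b\sum_{i\in A}|\widehat L_i(h)-L_i(h)|\le3\alpha
$$
for all passes and all $A$. On this event, $|\widehat v_\theta(A)-v_\theta(A)|\le6\alpha$.

Each $|\xi_i|$ exceeds $\alpha/2$ with probability $e^{-\alpha\varepsilon m'/8}$, and there are $JK$ such variables. Each $|\zeta|$ exceeds $\alpha/2$ with probability $e^{-\alpha\varepsilon bm'/16}$, and there are at most $2JK^b/\alpha$ of them. By (2), with probability at least $1-\beta$, none does.

On both events, the left side of (1) is within $7\alpha$ of $v_\theta(A)$, which proves (ii). ∎

### A.3 Proof of Theorem 3

**Privacy.** Regard the blocks, the predictors and the results of the checks as outputs. Each example is accessed in only one step of one pass, so it suffices to show that each step is private given the earlier outputs.

For packing, this is Lemma 2(i). In training, the blocks are disjoint and the indices are independent of the training folds, so an example enters at most one position of one call to $\mathcal A$. In checking, it enters at most one Laplace query, of sensitivity $1/m'$.

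**Failure events.** Exclude the failure event of Lemma 2(ii).

The training folds of a pass are independent of its blocks. If these folds were extended to infinite i.i.d. sequences, the input to $\mathcal A$ would be i.i.d. from $\frac1b\sum_{i\in A}P_i$. Each source is drawn $N/b\le m'/2$ times in expectation, so its fold runs out with probability at most $e^{-m'/6}$. By (2), no fold runs out, except with probability $\beta$.

In the experiment with extended folds, the first $2K$ calls to $\mathcal A$ all succeed, except with probability $2\beta$. Finally, each check uses a fresh fold. By Hoeffding's inequality, the Laplace tail bound and (2), all noisy losses in the checks are within $\alpha$ of the true losses, except with probability $\beta$.

These events have total probability at most $6\beta$, and none refers to a target. Assume that none occurs.

**Half of each block is fitted.** Let $A$ be a block of level $\theta$ on which $\mathcal A$ succeeds. Since $v_\theta(A)\le16\alpha$, we have $L_A(h_A)\le\theta+17\alpha$. The deviations $L_i(h_A)-L_A(h_A)$ have mean zero and mean absolute value at most $16\alpha$. Their positive parts therefore have mean at most $8\alpha$.

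By Markov's inequality, at least half of the members satisfy $L_i(h_A)\le\theta+33\alpha$, and they are fitted. By induction over the passes, $|U_j|$ at least halves each time and at most $2K$ calls are made. Hence this conclusion holds for every block.

**Relevant sources are packed.** Fix $Q$ and put $G=G_\alpha(Q)$. Let $\theta$ be the least level with $\theta\ge L_Q^*$, so that $\theta\le L_Q^*+\alpha$. Every set $A\subseteq G$ of size $b$ has $v_\theta(A)\le2\alpha$. After level $\theta$ has been scanned, fewer than $b$ members of $G\cap U_j$ are outside the blocks, since any $b$ of them would have been tested and accepted.

Since $m'\ge m/(6J)$,
$$
J(b-1)<\frac{2JN}{m'}\le\frac{12J^2N}m\le|G|.
$$
By Lemma 1, some $i\in G$ is fitted by a predictor $h$ at a level at most $\theta$. Therefore
$$
L_Q(h)\le L_i(h)+\alpha\le\theta+36\alpha\le L_Q^*+37\alpha.\qquad∎
$$

## Appendix B. Proofs of Section 5

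### B.1 Proof of Lemma 5

Call the execution without $i$ *run 0*, and the execution with $i$ *run 1*.

**Removing the additive term of the learner.** Suppose that two probability measures satisfy $\nu'(O)\le e\nu(O)+\delta_0$ for all $O$. Truncating the density of $\nu'$ at that of $e\nu$ removes mass at most $\delta_0$. This mass can be put back below $e\nu$, whose total mass exceeds one. We obtain a probability measure within total variation $\delta_0$ of $\nu'$, with density at most $e$ relative to $\nu$.

In run 1, apply this replacement to every call of the learner on a block $B\cup\{i\}$, relative to the call on $B$. There are at most $J$ such calls, so the law of run 1 changes by at most $\delta/2$ in total variation. From now on we work with the modified run.

**Transcripts.** Record the outcome and the predictor of every round, but erase $i$ from any block containing it. The library is a function of this transcript. Since the samples are fixed, the transcript also determines the current level and the status of every source other than $i$.

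**One pass.** Consider a pass in which $i$ is initially available in run 1, and the other available sources are the same in both runs. Pad the pass to $T$ rounds with dummy rounds.

Define $X_t$ from the transcript as follows. Suppose that round $t$ has level $\theta$, outcome $B$ and predictor $h$, and that the samples of $B\cup\{i\}$ belong to $\mathcal V_\theta$. Then $X_t$ is $\eta$ times the density at $h$ of the modified learner on $B\cup\{i\}$, relative to the learner on $B$. In all other cases, $X_t=0$. Thus $0\le X_t\le e\eta$. Set
$$
a_t=\mathbb E_0[X_t\mid\text{past}],\qquad u_t=\prod_{s\le t}(1+a_s)^{-1},\qquad u_0=1.
$$
Both $a_t$ and $u_t$ are determined before round $t$.

Since $\mathcal V_\theta$ is closed under taking subcollections, $B\cup\{i\}$ has positive weight only if $B$ does, and its weight is then $\eta$ times that of $B$. So, while $i$ is available, the normalizing constant in run 1 is $1+a_t$ times that in run 0. Relative to run 0, round $t$ therefore contributes a density factor of

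- $1/(1+a_t)$ if $i$ is available and is not selected;
- $X_t/(1+a_t)$ if $i$ is selected;
- $1$ if $i$ was selected earlier.

Summing over the round in which $i$ is selected, including the case in which it never is, the likelihood ratio of the pass is
$$
R=u_T+\sum_{t=1}^Tu_tX_t.
$$
Since $u_{t-1}-u_t=u_ta_t$, we have $u_T+\sum_tu_ta_t=1$. Consequently,
$$
R-1=\sum_{t=1}^Tu_t(X_t-a_t),\qquad\sum_{t=1}^Tu_ta_t\le1.\tag{6}
$$

Let $p=2\log(2e/\delta)$, so that $pe\eta=1/(2J)$. We use $e^x\le1+x+x^2$ for $x\le1$, together with $u_t\le1$ and $\mathbb E_0[X_t^2\mid\text{past}]\le e\eta a_t$. These give
$$
\mathbb E_0\big[e^{pu_t(X_t-a_t)}\mid\text{past}\big]\le\exp(e\eta p^2u_ta_t).
$$
Hence $\exp\big(\sum_{s\le t}[pu_s(X_s-a_s)-e\eta p^2u_sa_s]\big)$ is a supermartingale. By (6) and the inequality $R\le e^{R-1}$,
$$
\mathbb E_0R^p\le\mathbb E_0e^{p(R-1)}\le\exp(e\eta p^2).\tag{7}
$$

**All passes.** Given the transcript of the earlier passes, let $\pi_j$ be the conditional probability in run 1 that $i\in U_j$. A pass depends on the past only through $U_j$. Its conditional likelihood ratio is therefore $1-\pi_j+\pi_jR$. By convexity, this ratio also satisfies the moment bound (7).

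The likelihood ratio $\Lambda$ of the whole transcript thus satisfies
$$
\mathbb E_0\Lambda^p\le\exp(Je\eta p^2)=e^{p/2}.
$$
It follows that
$$
\Pr_1[\Lambda>e]=\mathbb E_0[\Lambda\mathbf 1_{\Lambda>e}]\le e^{1-p}\,\mathbb E_0\Lambda^p\le e^{1-p/2}=\delta/2.
$$
So the modified run gives every event $O$ probability at most $e\mu_0(O)+\delta/2$. Undoing the modification adds at most $\delta/2$. ∎

### B.2 Proof of Theorem 6

**Privacy.** Let $S,S'$ differ in source $i$, and put $q=\varepsilon/4$. Let $\mu^{-i}$ be the law of the library given $i\notin U_1$. It is the same for both inputs. Averaging Lemma 5 over the other members of $U_1$ gives
$$
\Pr[\mathcal M(S)\in O]\le(1+2q)\mu^{-i}(O)+\delta.\tag{8}
$$
We also have $\Pr[\mathcal M(S')\in O]\ge(1-q)\mu^{-i}(O)$. Since $(1+2q)/(1-q)\le e^\varepsilon$, privacy follows.

**Covering.** Fix samples with $(S_i)_{i\in G}\in\mathcal V_\theta$, and set
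$$
r=\Big\lceil\frac2\eta\log\frac{WJT}\beta\Big\rceil.
$$
For $C$ large enough, (3) gives $|G|\ge8Jr/\varepsilon$. We exclude four events.

1. The size of $G\cap U_1$ has mean at least $2Jr$. It is below $Jr$ with probability at most $e^{-Jr/4}\le\beta$.

2. In any round, the sets of size less than $b$ have total weight at most $K^b$. There are at most $JT$ rounds, so such a block is formed with probability at most $JTK^b/W=\beta$.

3. Suppose that at least $r$ members of $G$ are available in a round at level $\theta$. All subsets of them have positive weight, and these weights sum to at least $(1+\eta)^r\ge WJT/\beta$. So $\mathsf{next}$ is drawn in some such round with probability at most $\beta$.

4. Consider the first $2K$ blocks of size at least $b$. The learner fails to fit half of one of them with probability at most $2\beta$.

Outside these events, $|U_j|$ at least halves in each pass, by induction as in Appendix A.3. Each pass forms at most $K$ blocks, so it exhausts the levels within $T$ rounds. When it leaves level $\theta$, fewer than $r$ members of $G$ are available.

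Lemma 1, applied to $G\cap U_1$, bounds the size of the library. It also yields a predictor $h$ in the library and a source $i\in G$ with $\widehat L_i(h)\le\theta$.

**Generalization.** Fix any source $i$. Apply (8) to the event that the library contains some $h$ with $L_i(h)>\widehat L_i(h)+\alpha$, and integrate over the samples. Under $\mu^{-i}$, the library is independent of $S_i$ and has at most $JT+1$ elements. By Hoeffding's inequality, the event has probability at most
$$
2(JT+1)e^{-2m\alpha^2}+\delta\le2\beta/K.
$$
A union bound over the sources adds $2\beta$ to the earlier failure probability of $5\beta$. ∎

### B.3 Proof of Corollary 7

In both cases, if the level chosen below does not exist, then $h_0$ already satisfies the claim, since losses are at most one.

(i) Let $\mathcal V_\theta$ consist of the collections for which some $h$ satisfies $\widehat L_i(h)\le\theta$ on every member. Let $\mathcal A_\theta$ draw $h$ with probability proportional to $\exp(\#\{i\in A:\widehat L_i(h)\le\theta\})$.

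Adding a sample multiplies each weight by $1$ or $e$, which gives Definition 4(i). On a collection in $\mathcal V_\theta$ of size at least $b$, the output fits fewer than half of the members with probability at most $|\mathcal H|e^{-b/2}\le\beta/K$.

Let $h^*$ be optimal for $Q$, and let $\theta$ be the least level with $\theta\ge L_Q^*+2\alpha$. By Hoeffding's inequality, with probability at least $1-\beta$, $\widehat L_i(h^*)\le\theta$ for all $i\in G$. Theorem 6 then gives $L_Q(h)\le\theta+2\alpha\le L_Q^*+5\alpha$.

(ii) Let $\mathcal V_\theta$ consist of the collections whose empirical distributions have pairwise discrepancy at most $8\alpha$, and whose members all satisfy
$$
\inf_h\widehat L_i(h)\le\theta-\alpha'-8\alpha.
$$
The learner takes the $b$ members of least index, padding with fixed samples if there are fewer. It permutes them uniformly at random, replaces each by $m$ independent draws from its empirical distribution, and runs the given algorithm.

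Adding a member replaces at most one of the $b$ selected samples. Coupling the permutations and the resampling gives Definition 4(i).

On a collection in $\mathcal V_\theta$ of size at least $b$, regard the empirical distribution of the first member as the target. With probability at least $1-\beta/K$, the output has empirical loss at most $\theta-8\alpha$ on that member, and hence at most $\theta$ on all members. This gives Definition 4(ii).

By symmetrization and McDiarmid's inequality, with probability at least $1-\beta$, the empirical distribution of every $i\in G$ is within discrepancy $3\alpha$ of $P_i$, and so within $4\alpha$ of $Q$. The samples of $G$ then belong to $\mathcal V_\theta$ for the least level $\theta\ge L_Q^*+\alpha'+12\alpha$. Theorem 6 gives
$$
L_Q(h)\le\theta+2\alpha\le L_Q^*+\alpha'+15\alpha.\qquad∎
$$

## Appendix C. Proofs of Section 6

### C.1 Proof of Theorem 8

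Write $\widehat c_i(\mathbf h)=\min_t\widehat L_i(h_t)$ and $\Phi=\sum_i\widehat c_i$. One example changes $\Phi$ by at most $1/m$. Since $2\lambda/m\le\varepsilon$, the mechanism (4) is $\varepsilon$-private.

Let $G$ be the set of $g$ sources in the statement, and let $h^*$ be optimal for $Q$.

**Empirical loss.** Fix the samples and put
$$
Y(\mathbf h)=\sum_{i\in G}\big(\widehat c_i(\mathbf h)-\widehat L_i(h^*)\big).
$$
We use the swap argument familiar from local search for clustering. Assign each source to an entry of $\mathbf h$ that attains its minimum. Some entry receives at most $K/k$ sources. Replace the first such entry by $h^*$, and call the resulting tuple $\mathbf h'$. Then
$$
\Phi(\mathbf h')\le\Phi(\mathbf h)-Y(\mathbf h)+K/k.
$$
The map $\mathbf h\mapsto\mathbf h'$ is at most $k|\mathcal H|$-to-one. Under (4), we therefore have $\mathbb Ee^{\lambda(Y-K/k)}\le k|\mathcal H|$. Jensen's inequality gives
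$$
\mathbb EY\le K/k+D/\lambda.\tag{9}
$$

**Generalization on one source.** This step follows the information-theoretic analysis of Gibbs distributions (Xu and Raginsky, 2017). Fix $i$ and condition on the other samples. Let $\bar c(\mathbf h)=\mathbb E_{S_i}\widehat c_i(\mathbf h)$.

Let $\pi$ be the distribution (4), and let $\bar\pi$ be the same distribution with $\widehat c_i$ replaced by $\bar c$. Denote their normalizing constants by $Z$ and $\bar Z$, and set $\Gamma=\mathbb E_{S_i}\mathbb E_\pi[\bar c-\widehat c_i]$. Convexity of log-sum-exp gives $\mathbb E\log Z\ge\log\bar Z$, so
$$
\mathbb E\,\mathrm{KL}(\pi\|\bar\pi)=\lambda\Gamma+\log\bar Z-\mathbb E\log Z\le\lambda\Gamma.
$$

For fixed $\mathbf h$, bounded differences give $\mathbb Ee^{2\lambda(\bar c-\widehat c_i)}\le e^{\lambda^2/(2m)}$. Since $\bar\pi$ does not depend on $S_i$, the Donsker–Varadhan inequality and Jensen's inequality yield
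$$
2\lambda\Gamma\le\mathbb E\,\mathrm{KL}(\pi\|\bar\pi)+\frac{\lambda^2}{2m}.
$$
Hence $\Gamma\le\lambda/(2m)$. The maximal inequality for $k$ sub-Gaussian variables also gives
$$
\bar c(\mathbf h)\ge\min_tL_i(h_t)-\sqrt{\log k/(2m)}.
$$

**Target loss.** Average these bounds over $i\in G$ and use (9). Passing between the sources and $Q$ costs $\Delta$ for the tuple and $\Delta$ for $h^*$. Thus
$$
\mathbb E\min_tL_Q(h_t)\le L_Q^*+2\Delta+\frac K{kg}+\frac D{\lambda g}+\frac\lambda{2m}+\sqrt{\frac{\log k}{2m}}.
$$
Selecting an entry on the target sample adds at most $\sqrt{\log k/(2n)}$ in expectation. Substituting the value of $\lambda$ completes the proof. ∎

### C.2 Proof of Theorem 9

Take $\mathcal H=[M]$, examples $z\in\{0,1\}^M$, and $\ell(h,z)=z_h$. Let $U$ be the uniform distribution. For $s\le1/2$, let $Q_h$ be the product distribution in which coordinate $h$ has mean $1/2-s$ and all others have mean $1/2$.

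Then $\mathrm{KL}(Q_h\|U)\le4s^2$. The discrepancy and the total variation distance between $Q_h$ and $U$ both equal $s$. Under $Q_h$, every hypothesis other than $h$ has excess loss $s$.

Let the target be $Q_h$, where $h$ is uniform among $M'\ge16$ indices. By Fano's inequality,
$$
I(h;\widehat h)\le\tfrac14\log M'
\quad\Longrightarrow\quad
\text{the expected excess loss is at least }s/2.\tag{10}
$$
We bound the mutual information by the average divergence from a reference experiment that does not depend on $h$.

(i) We use three constructions.

First, take $M'=M$ and let every source be $U$. The information is at most $4ns^2$. We may take $s=c\min\{1,\sqrt{d/n},\Delta\}$.

Second, take $M'=M$, let $g$ fixed sources equal $Q_h$, and let the rest equal $U$. Compare with the experiment in which all samples come from $U$. The target sample contributes divergence at most $4ns^2$.

Given the target sample, the output contributes at most $4gms^2$ by data processing. It also contributes at most $\varepsilon gms$. Indeed, the source samples of the two experiments can be coupled to differ in $gms$ examples on average, and the bound follows from group privacy and joint convexity of the divergence. We may therefore take
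$$
s=c\min\Big\{1,\ \sqrt{\frac dn},\ \max\Big(\sqrt{\frac d{gm}},\frac d{\varepsilon gm}\Big)\Big\}.
$$

Third, take $M'=\min\{M,\lfloor K/g\rfloor\}$. Assign $g$ sources to each of $Q_1,\dots,Q_{M'}$, and let the rest equal $U$. The source samples are independent of $h$, so the information is at most $4ns^2$. We may take $s=c\min\{1,\sqrt{\log M'/n}\}$.

Applying (10) to each construction and taking the largest bound proves (i).

(ii) Take $M'=M$ and $s=1/2$. Let each source independently equal $Q_h$ with probability $\gamma=2g/K$, and $U$ otherwise. At least $g$ sources equal the target, except with probability $e^{-g/4}\le e^{-3}$. The expected excess loss is therefore at most $1/8+e^{-3}/2<1/4$.

We now use the contraction argument for local privacy (Duchi et al., 2018). Fix the target sample and the earlier messages. Let $\nu_h$ and $\nu$ be the laws of the next message when its source is $Q_h$ and $U$, respectively. Privacy gives $|d\nu_h/d\nu-1|\le e^\varepsilon-1\le2\varepsilon$. Bounding the divergence by the $\chi^2$-divergence, we obtain
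$$
\mathrm{KL}\big((1-\gamma)\nu+\gamma\nu_h\,\big\|\,\nu\big)\le4\gamma^2\varepsilon^2.
$$
By the chain rule, $I(h;\widehat h)\le n+16\varepsilon^2g^2/K$. By (10), this quantity must exceed $d/4$. ∎
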